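# From Spectral Gaps to Noise Levels: The Power and Limits of Correctors in Uniform-Rate Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrector lets a diffusion sampler take many steps at a single noise level. The existing guarantee for Gibbs correctors depends on a spectral gap, which can be exponentially small for multimodal data. We determine what correctors can achieve with no assumption on the data. For uniform-rate diffusion on $[S]^d$ with a schedule of $N$ noise levels, the worst-case number of score evaluations is $\exp(\widetilde\Theta(d/N^2))$, up to a polynomial factor. Hence $\widetilde\Theta(\sqrt d)$ scheduled levels are necessary and sufficient for polynomial cost. Above this threshold, Gibbs updates alone sample every distribution in polynomially many steps. A new rejection corrector needs only $d\cdot\mathrm{polylog}(d/\varepsilon)$ evaluations for error $\varepsilon$. The matching lower bound covers every corrector, even with exact scores and a schedule tuned on training data. It has no analogue for masked or Gaussian diffusion on token sequences, where exact scores at one level give those at all others.

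## 1 Introduction

A discrete diffusion model generates a sequence of $d$ tokens by reversing a noising process [2, 3]. Its samplers use two kinds of update. A *predictor* lowers the noise level, and a *corrector* improves the sample while the level stays fixed.

Liang, Shroff and Liang [1] observed that the score of a uniform-rate model supplies the conditionals needed for Gibbs sampling. Their GADD sampler visits $\mathrm{polylog}(d/\varepsilon)$ levels and takes $\widetilde O(1/\rho_*)$ steps, where $\rho_*$ is the worst Gibbs spectral gap along the diffusion. This gap never exceeds $1/d$, and it is exponentially small already for a mixture of two distant strings. Yet their experiments show good performance on spiky targets, which they attribute to the warm start provided by the previous level. This leads to the following question.

*Question: Can a warm start replace the spectral gap, and how few noise levels can a corrector work with on arbitrary data?*

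We show that it can, and that the threshold for a schedule is about $\sqrt d$ levels.

### 1.1 Our Contributions

**Gibbs Correctors without a Spectral Gap.** With $\widetilde O(\sqrt d)$ levels, random-scan Gibbs updates sample every distribution in polynomially many steps (Theorem 1). No predictor is needed, and the Gibbs chains need not mix.

**A High-Accuracy Corrector for All Distributions.** We give a corrector that simulates a whole reverse transition from the score at one level (Theorem 2). With $\widetilde O(\sqrt d)$ levels it uses $\widetilde O(d)$ evaluations, polylogarithmic in $1/\varepsilon$ and independent of $S$. Up to logarithms, every distribution thus enjoys the best-case rate of [1].

**A Matching Lower Bound with Exact Scores.** Every sampler with a schedule of $N\ll\sqrt d$ levels needs $\exp(\widetilde\Omega(d/N^2))$ evaluations (Theorem 3). In particular, no corrector makes the schedule of [1] efficient on all data. If levels may be chosen during sampling, we prove the weaker bound $\exp(\widetilde\Omega(d/N^3))$.

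| Algorithm | Noise levels | Score evaluations | Reference |
|---|---|---|---|
| $\tau$-leaping | $\widetilde O(d/\varepsilon^2)$ | $\widetilde O(d/\varepsilon^2)$ | [5] |
| Uniformization ($S=2$, in expectation) | $\widetilde O(d)$ | $\widetilde O(d)$ | [4] |
| GADD | $\widetilde O(1)$ | $\widetilde O(1/\rho_*)$ | [1] |
| **Gibbs only** | $\widetilde O(\sqrt d)$ | $\widetilde O(d^{5/2}/\varepsilon^2)$ | Theorem 1 |
| **Frozen-score corrector** | $\widetilde O(\sqrt d)$ | $\widetilde O(d)$ | Theorem 2 |
| **Best scheduled sampler** | $N\ll\sqrt d$ | $\exp(\widetilde\Theta(d/N^2))$ | Theorems 2, 3 |

*Table 1: Cost of total variation error $O(\varepsilon)$. The last row is for constant $\varepsilon$.*

### 1.2 Related Works

**Upper Bounds.** Besides the results in Table 1, there are low-accuracy bounds in terms of dual total correlation [6, 7]. Gibbs correctors for uniform diffusion also appear in [11]. For Gaussian diffusion, $\widetilde O(\sqrt d)$ evaluations suffice [9, 10]. Near-linear cost in the discrete setting is known from uniformization [4], which visits a new level at every evaluation. What is new in Theorem 2 is the number of levels and the trade-off.

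**Lower Bounds.** The closest work is that of Xun and Price [8]. They use random codes to show that Gaussian diffusion needs $\widetilde\Omega(\sqrt d)$ distinct levels under a polynomial budget. Chen and Wang [7] prove an $\widetilde\Omega(\sqrt d)$ query bound for uniform diffusion. Both allow adaptively chosen levels, but both rely on an *inexact* score that erases the code outside a critical window. We use their random codes, and show that the code stays hidden from exact answers.

**Techniques.** Theorem 1 is related to the action-based analysis of annealed Langevin dynamics [12]. Theorem 2 combines Doob's transform with rejection on path space, as in [13]. Feynman–Kac weights were used for guidance in [14]. Lemma 2 uses the halving argument from online learning [15] and population recovery [16].

## 2 Preliminaries

### 2.1 Discrete Diffusion Sampling

Let $q_0$ be a distribution on $[S]^d$, and write $y\sim x$ when $x$ and $y$ differ in exactly one token. The forward process has the symmetric generator
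$$\mathcal Lf(x)=\frac1S\sum_{y\sim x}\big(f(y)-f(x)\big).$$
By time $t$, each token has been independently replaced by a uniform one with probability $1-e^{-t}$. Let $q_t$ be the law at time $t$. The score is $s_t(y,x)=q_t(y)/q_t(x)$. We write $\hat s_t\ge0$ for an estimate and set $\hat s_t(x,x)=1$.

### 2.2 Samplers and Schedules

One *evaluation* at $(t,x)$ returns the scores for all $y\sim x$. An *$(N,Q)$-sampler* is a randomized algorithm that makes at most $Q$ adaptive evaluations at no more than $N$ distinct times. Its computation is unrestricted.

The sampler is *scheduled* if it chooses these times, possibly at random, before the first evaluation. It may visit them in any order and any number of times. GADD and all other fixed-grid solvers are scheduled.

### 2.3 List of Notations

We write $x^{i\to a}$ for $x$ with token $i$ replaced by $a$, and $\langle f,\nu\rangle=\sum_xf(x)\nu(x)$. Logarithms are natural. Tildes hide powers of $\log(dS/\varepsilon)$.

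## 3 Discrete Diffusion Sampling with Correctors Alone

### 3.1 The Algorithms

Fix $\varepsilon\in(0,1/10)$ and $N$. Put $\ell=\log(dN/\varepsilon)$ and assume $N\ge4\ell$. Define
$$\kappa=\frac{4\ell}N,\qquad t_0=e^{-\ell},\qquad h_k=\kappa\min\{1,t_k\},\qquad t_{k+1}=t_k+h_k,\qquad D=d\kappa^2=\frac{16\,d\ell^2}{N^2}.$$
Both algorithms start from a uniform $x$ and update it for $k=N-1,\dots,0$. Stage $k$ uses only $\hat s_{t_k}$.

> **Algorithm 1 (Gibbs only), stage $k$.** Repeat $L$ times: choose $i\in[d]$ uniformly, and replace $x$ by $x^{i\to a}$ with probability proportional to $\hat s_{t_k}(x^{i\to a},x)$.

The second algorithm runs the reverse chain with its clock stopped, and removes the resulting bias by rejection. Set
$$H=2\sqrt{D(D+\ell)},\qquad J=\lceil2\ell e^{2H}\rceil,\qquad \hat V_k(x)=\frac1S\sum_{y\sim x}\big(\hat s_{t_k}(y,x)-1\big).$$

> **Algorithm 2 (Frozen-score corrector), stage $k$.** Make up to $J$ independent trials.
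> 1. From $X_0=x$, run the chain with rates $\hat s_{t_k}(y,z)/S$ from $z$ to $y\sim z$, for time $h_k$. Reject as soon as it makes more than $2dh_k+\ell$ jumps.
> 2. Accept with probability $\min\{1,\exp(\int_0^{h_k}\hat V_k(X_u)\,du-H)\}$.
>
> At the first acceptance, set $x=X_{h_k}$ and end the stage. If no trial is accepted, keep $x$.

A trial costs one evaluation per visited state.

### 3.2 Convergence Analysis

We need accuracy only at the scheduled times, and only under the true marginals.

**Assumption 1.** For each $k$, the error $\mathrm{err}_k(x)=\frac1S\sum_{y\sim x}|\hat s_{t_k}(y,x)-s_{t_k}(y,x)|$ satisfies $\mathbb E_{q_{t_k}}[\mathrm{err}_k^2]\le\varepsilon_{\rm est}^2$.

**Theorem 1 (Gibbs without a gap).** *For every $q_0$, under Assumption 1, the output law $\hat p$ of Algorithm 1 satisfies*
$$\mathrm{TV}(\hat p,q_0)\le2\varepsilon+\frac{8d\ell e^D}{\sqrt L}+\frac{NLS}{d}\,e^D\varepsilon_{\rm est}.$$

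With $N\asymp\sqrt d\log(d/\varepsilon)$ we have $D=O(1)$, so $L=\widetilde O(d^2/\varepsilon^2)$ suffices. This confirms the warm-start effect suggested in [1], on a finer schedule.

**Theorem 2 (High accuracy without a gap).** *For every $q_0$, under Assumption 1, the output law of Algorithm 2 satisfies*
$$\mathrm{TV}(\hat p,q_0)\le10\varepsilon+8\ell Je^{12D}\varepsilon_{\rm est}.$$
*On every run, the number of evaluations is $O\big((d+N)\,\ell^2\exp(4D+4\sqrt{D\ell})\big)$.*

With $N\asymp\sqrt d\log^{3/2}(d/\varepsilon)$, the cost is $O((d+N)\ell^2)$ and the error is $O(\varepsilon+\ell^2\varepsilon_{\rm est})$.

### 3.3 Proof Sketch of Theorems 1 and 2

The full proofs are in Appendices A and B.

**Step 1: Comparing Adjacent Levels (Lemma 1).** Given the clean string, the log-likelihood ratio between adjacent levels is a sum of $d$ independent terms of size $\kappa$. By Jensen's inequality, the density ratio of the marginals has moments of size $e^{O(D)}$, whatever $q_0$ is.

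**Step 2: Gibbs Updates.** After $L$ Gibbs steps, any bounded test function has Dirichlet energy $O(1/L)$, even if it is far from constant. The forward process moves mass only between neighbors. Such a function therefore has nearly the same mean at adjacent levels.

**Step 3: Rejection.** Frozen scores telescope along a path. With exact scores, the exponential weight in Algorithm 2 turns the frozen chain into the true reverse process. Step 1 controls this weight.

## 4 A Lower Bound for All Correctors

We say that a sampler *fails* on $q_0$ if, given **exact** scores, its output law $p$ satisfies $\mathrm{TV}(p,q_\delta)\ge0.9$ for all $\delta\in[0,1/50]$. Early stopping is therefore of no help.

**Theorem 3.** *There are absolute constants $c>0$ and $d_0$ such that the following hold for $d\ge d_0$, $S\ge2$ and $\lambda=\log(dS)$.*

*(a) If $\log(dSQ)\le cd/(N^2\lambda^5)$, then every scheduled $(N,Q)$-sampler fails on some $q_0$.*

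*(b) Under the same condition, suppose the sampler also receives $Q$ independent training samples from $q_0$, and its schedule is any deterministic function of them. Then for some $q_0$, conditionally on the training set, it fails with probability at least $0.9$ over that set.*

*(c) If $\log(dSQ)\le cd/(N^3\lambda^5)$, then every $(N,Q)$-sampler, scheduled or not, fails on some $q_0$.*

Theorems 2 and 3(a) together determine the exponent of the trade-off.

**Corollary 1.** *Suppose $\log S=d^{o(1)}$. Let $Q^*(N)$ be the least $Q$ for which some scheduled $(N,Q)$-sampler with exact scores has TV error at most $0.1$ on every $q_0$. For fixed $\alpha\in(0,1/2)$,*
$$Q^*(\lceil d^\alpha\rceil)=\exp\big(d^{\,1-2\alpha+o(1)}\big).$$
*For fixed $\alpha>1/2$, we have $Q^*(\lceil d^\alpha\rceil)=O(d\log^2d)$.*

This phenomenon is particular to uniform noise. The masked score is a known function of time multiplied by a time-independent conditional [17]. Under Gaussian noise of variance $\sigma^2$ on one-hot encodings, the posterior given $y$ depends only on $y/\sigma^2$. In both models, one exact evaluation at a fixed level simulates an evaluation at any other level.

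### 4.1 Proof Sketch of Theorem 3

A noise level $t$ transmits some amount $I_t$ of information about a uniform string. At a typical query, a random code of size $e^a$ looks uniform when $I_t\ll a$ and contributes almost nothing when $I_t\gg a$. With exact answers, however, a sampler can cancel the leading terms by linear combinations and read what remains. We must therefore control the whole span of its queries. Appendix C does so in three steps.

**Step 1: Separating the Span (Lemmas 2 and 3).** Every combination of low-information queries is spread out, and every combination of high-information queries is concentrated on one small set. To prove this, we give each level its own random group of tokens and annihilate that level there. A level farther from $a$ needs a smaller group, so the groups can be disjoint.

**Step 2: Masking the Remainder (Lemma 4 and Proposition 1).** We add decoy strings with small random weights to the data distribution. Their contribution dominates what remains of the code, in every direction of the span.

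**Step 3: Choosing the Code Sizes.** A set of $N$ levels misses most sizes by about $d/N$ nats, while the information fluctuates by about $\sqrt d$. The square of the ratio is the exponent $d/N^2$.

## 5 Conclusion

For arbitrary data, the worst-case cost of correction is governed by the spacing of the noise levels. About $\sqrt d$ scheduled levels make a spectral gap unnecessary, and polynomially fewer force stretched-exponential cost. We leave open the logarithmic factors and the best polynomial cost above the threshold. When levels are chosen during sampling and scores are exact, we locate the threshold only between $d^{1/3}$ and $d^{1/2}$, up to logarithms.

## References

[1] Y. Liang, N. Shroff, Y. Liang. From scores to Gibbs correctors: Accelerating uniform-rate discrete diffusion models. arXiv:2605.27352.

[2] A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.

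[3] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.

[4] H. Chen, L. Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv:2402.08095.

[5] D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.

[6] D. Dmitriev, Z. Huang, Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.

[7] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

[8] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[9] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[10] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

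[11] S. Gourevitch et al. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765.

[12] W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. ICLR, 2025.

[13] A. Beskos, G. O. Roberts. Exact simulation of diffusions. Annals of Applied Probability, 2005.

[14] M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[16] A. Wigderson, A. Yehudayoff. Population recovery and partial identification. FOCS, 2012.

[17] J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR, 2025.

[18] J. Matoušek. *Lectures on Discrete Geometry*, Section 6.2. Springer, 2002.

# Appendix

## A Proof of Theorem 1

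### A.1 Step 1: Reducing to One Stage

The schedule passes time $1$ within $1.5\ell/\kappa+1$ steps, and time $\ell$ within $\ell/\kappa$ further steps. Hence $t_N\ge\ell$. Also $\sum_kh_k\le4\ell$.

A union bound over tokens shows that $\mathrm{TV}(q_{t_N},\mathrm{Uniform})$ and $\mathrm{TV}(q_{t_0},q_0)$ are at most $de^{-\ell}\le\varepsilon$. Let $\hat K_k$ be the kernel of stage $k$ of either algorithm. Since Markov kernels contract TV,
$$\mathrm{TV}(\hat p,q_0)\le2\varepsilon+\sum_{k=0}^{N-1}\mathrm{TV}(q_{t_{k+1}}\hat K_k,\,q_{t_k}).\tag{1}$$

Fix a stage and write $t=t_k$, $h=h_k$ and $\mathrm{err}=\mathrm{err}_k$. By the forward equation,
$$V(x):=\frac1S\sum_{y\sim x}(s_t(y,x)-1)=\partial_t\log q_t(x).$$

**Lemma 1.** *For $u,v\in[t,t+h]$, $r\ge1$ and $\theta\in\mathbb R$,*
$$\mathbb E_{q_v}(q_u/q_v)^r\le e^{r^2D/2},\qquad \mathbb E_{q_t}e^{\theta hV}\le e^{\theta^2D/2}.$$

*Proof.* See Appendix D.1.

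### A.2 Step 2: Bounding the Error with Exact Scores

Let $P$ be the exact random-scan Gibbs kernel for $q_t$. It is an average of orthogonal projections in $L^2(q_t)$, so its spectrum lies in $[0,1]$. Take $|f|\le1$, and put $F=P^Lf$ and $\sigma_i^2=\mathbb E_{q_t}\mathrm{Var}(F\mid x^{-i})$. Then
$$\frac1d\sum_i\sigma_i^2=\mathbb E_{q_t}[F\,(I-P)F]\le\max_{0\le z\le1}z^{2L}(1-z)\le\frac1{2L}.$$

Write $\mathcal L=\sum_i\mathcal L_i$, where $\mathcal L_iF(x)=\frac1S\sum_aF(x^{i\to a})-F(x)$. Every conditional probability $q_t(a\mid x^{-i})$ is at least $(1-e^{-t})/S$. Subtracting $\mathbb E[F\mid x^{-i}]$ from both terms of $\mathcal L_iF$ gives
$$\|\mathcal L_iF\|_{L^2(q_t)}\le\big((1-e^{-t})^{-1/2}+1\big)\sigma_i\le\frac{3\sigma_i}{\sqrt{\min\{1,t\}}}.$$
By Cauchy–Schwarz and Lemma 1,
$$|\langle f,\,q_{t+h}P^L-q_t\rangle|=\Big|\int_t^{t+h}\langle\mathcal LF,q_u\rangle\,du\Big|\le\frac{3dhe^D}{\sqrt{2L\min\{1,t\}}}.$$
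Hence $\mathrm{TV}(q_{t+h}P^L,q_t)\le2\kappa de^D/\sqrt L$.

### A.3 Step 3: Bounding the Estimation Error

If $v$ and $\hat v$ are nonzero nonnegative vectors, their normalizations are within TV distance $\|v-\hat v\|_1/\|v\|_1$. Since $\sum_as_t(x^{i\to a},x)\ge1$, the estimated Gibbs kernel satisfies
$$\mathrm{TV}(\hat P(x,\cdot),P(x,\cdot))\le\frac Sd\,\mathrm{err}(x).$$
Each law $q_{t+h}P^j$ has a density of $L^2(q_t)$ norm at most $e^D$. Replacing the $L$ kernels one at a time therefore costs at most $L(S/d)e^D\varepsilon_{\rm est}$. Substituting both bounds into (1) proves the theorem. ∎

## B Proof of Theorem 2

We keep the notation of Appendix A.1.

### B.1 Step 1: Identifying the Law of an Accepted Path

Let $\mathbb Q_y$ be the law of a forward path of duration $h$ started at $y$. Define the probability measure
$$d\Pi_y=\frac{q_t(X_h)}{q_{t+h}(y)}\,d\mathbb Q_y,$$
and let $\Pi$ be its mixture over $y$ drawn from $q_{t+h}$. Because $\mathcal L$ is symmetric, $\Pi$ is the time reversal of the forward process on $[t,t+h]$. So under $\Pi$, the state $X_u$ has law $q_{t+h-u}$, and the number of jumps is Poisson with mean at most $dh$.

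Let $\mathbb P_y$ be the law of the frozen chain with exact scores, and put $W=\int_0^hV(X_u)\,du$. Relative to $\mathbb Q_y$, each jump contributes a score, and the total jump rate is larger by $V$. The scores telescope, so
$$d\mathbb P_y=\frac{q_t(X_h)}{q_t(y)}e^{-W}d\mathbb Q_y=\frac{q_{t+h}(y)}{q_t(y)}e^{-W}d\Pi_y.\tag{2}$$
The sub-probability law of an accepted path is therefore
$$e^{-H}\frac{q_{t+h}(y)}{q_t(y)}\,\chi\,d\Pi_y,\qquad \chi=\min\{1,e^{H-W}\}\,\mathbf 1\{\text{at most }2dh+\ell\text{ jumps}\}.\tag{3}$$

### B.2 Step 2: Bounding the Truncation Error

Jensen's inequality over time, Cauchy–Schwarz and Lemma 1 give
$$\mathbb E_\Pi e^{\theta W}\le e^{D+\theta^2D}\qquad(\theta\in\mathbb R).\tag{4}$$
Thus $\Pi(W>H)\le e^{D-H^2/(4D)}=e^{-\ell}$. The jump limit is exceeded with probability at most $e^{(e-1)dh-2dh-\ell}\le e^{-\ell}$. So $b(y)=1-\mathbb E_{\Pi_y}\chi$ has mean at most $2e^{-\ell}$ under $q_{t+h}$.

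By (3), the law of a path conditioned on acceptance is within TV distance $b(y)$ of $\Pi_y$.

Lemma 1 with $r=H/D$ shows that $q_{t+h}(y)/q_t(y)<e^{-H}$ with probability at most $e^{-\ell}$. Also $b(y)>1/2$ with probability at most $4e^{-\ell}$. For all other $y$, a trial is accepted with probability at least $e^{-2H}/2$, so all $J$ trials fail with probability at most $e^{-\ell}$.

With exact scores, the stage therefore contributes at most $8e^{-\ell}\le8\varepsilon/N$ to (1).

### B.3 Step 3: Bounding the Estimation Error and the Cost

Couple an exact trial with an estimated one. While they agree, they separate at rate $\mathrm{err}(X_u)$. If they never separate, their acceptance probabilities differ by at most $\int_0^h\mathrm{err}(X_u)\,du$.

By (2), the two outcomes differ with probability at most
$$2\int_0^h\mathbb E_\Pi[G\,\mathrm{err}(X_u)]\,du,\qquad G=\frac{q_{t+h}(X_0)}{q_t(X_0)}e^{-W}.$$
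Cauchy–Schwarz, Lemma 1 and (4) give $\mathbb E_\Pi G^3\le e^{49D/4+37D/2}$. Hölder's inequality and Lemma 1 with $r=4$ give $\mathbb E_\Pi\,\mathrm{err}(X_u)^{3/2}\le e^{2D}\varepsilon_{\rm est}^{3/2}$. One more use of Hölder's inequality bounds the integrand by $e^{12D}\varepsilon_{\rm est}$.

Summing over the $J$ trials and all stages gives $8\ell Je^{12D}\varepsilon_{\rm est}$. The number of evaluations is at most $J\sum_k(2dh_k+\ell+1)=O(J(d+N)\ell)$, and $2H\le4D+4\sqrt{D\ell}$. ∎

## C Proof of Theorem 3

We work on $[S]^n$ with $n\le d$. Parts (a) and (b) use $n=d$, and part (c) uses shorter blocks. For functions on this space, $\mathsf E$ and $\|\cdot\|_1$ refer to the uniform probability measure. Set
$$m=d^2SQ,\qquad \Gamma=6\lambda\log m,\qquad M=\frac n{10^4N\lambda},\qquad \beta=m^{-60}.$$
We assume
$$\log m\le\frac{c'n}{N^2\lambda^5}\tag{5}$$
for a small absolute constant $c'$. This gives
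$$M\ge KN\Gamma,\qquad M^2\ge Kn\lambda^2\Gamma,\tag{6}$$
where $K$ is as large a constant as we wish.

Each instance comes from a measure $\nu$ on $[S]^n$. We normalize $\nu$ and then replace each token by a uniform one with probability $1/d$. With $\rho_t=(1-1/d)e^{-t}$, define
$$\phi_{t,b}(z)=1-\rho_t+\rho_tS\,\mathbf 1\{z=b\},\qquad u_{t,y}(x)=\prod_{i=1}^n\phi_{t,y_i}(x_i).$$
Each $\phi_{t,b}$ has mean one and values in $[1/d,S]$, and $q_t(y)$ is proportional to $\langle u_{t,y},\nu\rangle$.

We strengthen the sampler by answering an evaluation at $(t,x)$ with the values $\langle u_{t,y},\nu\rangle$ for $y=x$ and all $y\sim x$. Over a whole run, the strings $y$ form a set $Y$ of size at most $dSQ$.

The *information* of level $t$ is $I_t=n\,\mathsf E[\phi_{t,b}\log\phi_{t,b}]$, which does not depend on $b$. A set $\mathcal T$ of levels is *far from* $a$ if
$$\sum_{t\in\mathcal T}\frac M{|I_t-a|}\le1.$$

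We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, a subspace of dimension $k$ is then the range of a projection of norm at most $k$.

### C.1 Step 1: Separating the Span of the Queries

Fix $Y$ with $|Y|\le dSQ$ and $\mathcal T$ with $|\mathcal T|\le N$. For a product function $v$ and $G\subseteq[n]$, let $v^G$ be the product of its factors in $G$.

**Lemma 2 (Envelope).** *For each nonempty $\mathcal J\subseteq\mathcal T$ there is a family $\mathcal F_{\mathcal J}$ of at most $e^{|\mathcal J|\Gamma}$ product functions, with factors of the form $\phi_{t,b}$ for $t\in\mathcal J$, such that the following holds. For all $G\subseteq[n]$ and all $f\in\mathrm{span}\{u_{t,y}^G:t\in\mathcal J,\ y\in Y\}$,*
$$|f(x)|\le e^{|\mathcal J|\Gamma}\,\|f\|_1\max_{v\in\mathcal F_{\mathcal J}}v^G(x)\qquad\text{for all }x.$$

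*Proof.* See Appendix D.2.

Let $\mathcal V=\mathrm{span}\{u_{t,y}:t\in\mathcal T,\ y\in Y\}$, so that $\dim\mathcal V\le m$. Given $a$, let $\mathcal V_-$ and $\mathcal V_+$ be the subspaces spanned by the levels with $I_t<a$ and $I_t>a$.

**Lemma 3 (Separation).** *If $\mathcal T$ is far from $a$, there are disjoint sets $\mathrm{Lo},\mathrm{Hi}\subseteq[S]^n$ such that:*

1. *$\mathsf E\mathbf 1_{\rm Hi}\le\beta e^{-a}$, and every $f\in\mathcal V_+$ satisfies $\|f\mathbf 1_{\mathrm{Hi}^c}\|_1\le\beta\|f\|_1$.*
2. *Every $f\in\mathcal V_-$ satisfies $\|f\mathbf 1_{\mathrm{Lo}^c}\|_1\le\beta\|f\|_1$ and $\sup_{\rm Lo}|f|\le\beta e^a\|f\|_1$.*

*Proof.* See Appendix D.3.

Integrating over $\mathrm{Lo}$ and $\mathrm{Hi}$ shows that, for $f_\pm\in\mathcal V_\pm$,
$$\|f_-+f_+\|_1\ge(1-2\beta)\big(\|f_-\|_1+\|f_+\|_1\big).\tag{7}$$
In particular, $\mathcal V=\mathcal V_-\oplus\mathcal V_+$.

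### C.2 Step 2: Masking the Remainder

**Lemma 4 (Decoys).** *There is a list of at most $e^{2m}$ strings $z_j$, with weights $w_j>0$ of total at most $2m^5$, such that*
$$\max_jw_j|f(z_j)|\ge\|f\|_1/3$$
*for every linear combination $f$ of at most $m$ functions $u_{t,y}$, at arbitrary times and strings.*

*Proof.* See Appendix D.4.

Given a probability measure $\mu$, draw independent standard Gaussians $\gamma_j$ and set
$$\nu=\mu+m^{-8}\sum_jw_j(1+\gamma_j/m)\,\delta_{z_j}.\tag{8}$$
With probability at least $1-1/m$, all $|\gamma_j|\le m$. In that case $\nu\ge0$ and the decoys have mass at most $4m^{-3}$, and we call the instance *valid*. We let the sampler act arbitrarily, within its constraints, on answers that no valid instance produces.

The randomness in (8) is part of the data distribution. Once it is drawn, all answers are exact.

Call a string *close* to a set if it is within Hamming distance $n/20$ of that set.

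**Proposition 1.** *Let $\mathcal A\subset[n/20,n/10]$ have at most $d$ elements. Consider the probability measure $\mu=\mu_0+\sum_{a\in\mathcal A}\pi_aC_a$, where $\mu_0\ge0$ and $\pi_a\ge0$ are fixed. Each $C_a$ is the empirical law of a fixed number, between $e^a/2$ and $2e^a$, of independent uniform codewords. Suppose that the levels used by an $(N,Q)$-sampler always remain far from every $a\in\mathcal A$. Then its output is close to these codewords with probability $O(1/m)$.*

*Proof.* Define a *null oracle* by replacing $\langle u_{t,y},C_a\rangle$ with $\mathbf 1\{I_t<a\}$ in every answer. By (7), this replacement extends to the linear functional $f\mapsto\mathsf Ef_-$ on $\mathcal V$.

Under the null oracle, the whole run is independent of the codewords. By Hoeffding's inequality, a uniform string is close to a fixed one with probability at most $e^{-0.4n}$. So the null output is close to a codeword with probability at most $2de^{-0.3n}\le1/m$. It remains to compare the two oracles.

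Fix a null run, and hence $\mathcal V$. The codewords are still independent and uniform. Fix $a$ and take Auerbach bases of $\mathcal V_-$ and $\mathcal V_+$.

- Let $f$ be a basis vector of $\mathcal V_-$. By Lemma 3, $\langle f\mathbf 1_{\rm Lo},C_a\rangle$ has variance at most $2\beta$. Hence $\mathbb E|\langle f,C_a\rangle-\mathsf Ef|\le\sqrt{2\beta}+2\beta$.
- With probability at least $1-2\beta$, no codeword of $C_a$ lies in $\mathrm{Hi}$. For a basis vector $f$ of $\mathcal V_+$, we have $\mathbb E|\langle f\mathbf 1_{\mathrm{Hi}^c},C_a\rangle|\le\beta$.

Apply Markov's inequality to the sum of these errors, use (7), and take a union bound over $a$. With probability at least $1-1/m$,
$$|\langle f,C_a\rangle-\mathsf Ef_-|\le2m^{-20}\|f\|_1\qquad\text{for all }a\in\mathcal A,\ f\in\mathcal V.\tag{9}$$
By Lemma 4, the Gaussian part of $\langle f,\nu\rangle$ has standard deviation at least $m^{-9}\|f\|_1/3$.

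Now condition on the codewords and the sampler's coins. Apply Gram–Schmidt to the queried functions in order, using the covariance of the Gaussian part as inner product. Omit linearly dependent functions, whose answers follow from earlier ones under both oracles.

Under the null oracle, the successive centered answers are standard Gaussian given the past. They form a vector $g$ with $\mathbb E|g|^2\le m$. Under the true oracle, their conditional variances are unchanged and their conditional means form a vector $\xi$. The likelihood ratio of a transcript is therefore $\exp(\xi\cdot g-|\xi|^2/2)$.

On the event (9) we have $|\xi|\le6m^{-11}$. The TV distance between the two joint laws of codewords and transcript is
$$\mathbb E_{\rm null}\big(1-e^{\xi\cdot g-|\xi|^2/2}\big)_+\le\frac1m+6m^{-11}\sqrt m+18m^{-22}=O(1/m).\qquad∎$$

### C.3 Step 3: Choosing the Code Sizes

Let $R=1000N$ and $\sigma=n/(20R)$, and define the scales $a_k=n/20+k\sigma$ for $k\in[R]$.

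*Any $N$ levels are far from at least $99\%$ of the scales.* To see this, discard the at most $2N$ scales at distance less than $\sigma$ from some $I_t$. For each $t$, the remaining scales satisfy $\sum_k1/|I_t-a_k|\le2(1+\log R)/\sigma\le4\lambda/\sigma$. By Markov's inequality, the number of scales that are not far is at most
$$2N+\frac{4NM\lambda}\sigma=0.01R.$$

Let $C_{a_k}$ be independent codes of size $\lceil e^{a_k}\rceil$. For $\delta\le1/50$, a sample of $q_\delta$ is close to the atom of $\nu$ that generated it with probability at least $1-e^{-n/800}\ge1-1/m$. In each part below, the hypothesis implies (5) when $c$ is small.

**Part (a).** Take $n=d$ and $\mu=C_{a_k}$ with $k$ uniform. The schedule is independent of $k$, so it is far from $a_k$ with probability at least $0.99$. By Proposition 1, the output is close to the code with probability at most $0.01+o(1)$. By averaging, this also holds for some valid instance. Under $q_\delta$, the same event has probability $1-o(1)$.

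**Part (b).** Take $n=d$ and $\mu=\frac1R\sum_kC_{a_k}$. At a TV cost of $O(Qm^{-3})$, we may generate the training set from $\mu$ in place of $\nu$. It is then independent of $\gamma$.

Condition on the training set, and on the indices and values of the codewords that produced it. This fixes the schedule. Put those codewords into $\mu_0$, together with all codes whose scales are not far, and condition on $\mu_0$.

The remaining codewords are independent and uniform. Since $Q=o(e^{d/20})$, they meet the size condition of Proposition 1 and have mass at least $0.99-o(1)$. By that proposition and Markov's inequality, the conditional output law has TV distance at least $0.99-o(1)$ from every $q_\delta$, with probability $1-o(1)$ over the instance and training set. Averaging gives a single $q_0$.

**Part (c).** Form $R$ blocks of length $n=\lfloor d/R\rfloor$, and make any remaining tokens uniform. On block $k$, use an independent instance with $\mu=C_{a_k}$. Let $q_0$ be the product. Its scores within a block depend only on that block's instance.

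Fix $k$ and condition on the other blocks. Stop the sampler just before any query that would make its levels cease to be far from $a_k$. Proposition 1 applies to the stopped sampler. Hence, with probability $1-O(R/m)$, the original output is not close to the code in any block whose scale is far from the final set of levels.

Such a block always exists. A sample of $q_\delta$, on the other hand, is close to the codes in all blocks with probability $1-O(R/m)$. Averaging over valid instances completes the proof. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

The one-token kernel is $k_u(a,b)=(1-e^{-u})/S+e^{-u}\mathbf 1\{a=b\}$. For $u\ge t$, it satisfies $|\partial_u\log k_u|\le1/\min\{1,t\}$. So both $\log(k_u/k_v)$ and $h\,\partial_t\log k_t$ take values in $[-\kappa,\kappa]$.

The first has nonpositive mean under $k_v(a,\cdot)$, and the second has mean zero under $k_t(a,\cdot)$. Tokens are independent given the clean string $X_0$. Hoeffding's lemma therefore gives the two claimed bounds with $q_u/q_v$ and $V$ replaced by
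$$\prod_i\frac{k_u}{k_v}(X_0^i,X_v^i)\qquad\text{and}\qquad\sum_i\partial_t\log k_t(X_0^i,X_t^i).$$
Their conditional expectations given $X_v$ and $X_t$, respectively, are $(q_u/q_v)(X_v)$ and $V(X_t)$. Jensen's inequality finishes the proof. ∎

### D.2 Proof of Lemma 2

For $g:[S]\to\mathbb R$, let $\psi_{t,b}(g)=g(b)-(1-\rho_t)\mathsf Eg$. This functional has norm at most $S+1$ on $L^1$, and it annihilates $\phi_{t,b'}$ for every $b'\ne b$. For any symbol $b_0$, checking the cases $z=b_0$ and $z\ne b_0$ gives
$$g(z)=\phi_{t,b_0}(z)\,\mathsf Eg+\sum_{b\ne b_0}\big(\mathbf 1\{z=b\}-\mathbf 1\{z=b_0\}\big)\psi_{t,b}(g).\tag{10}$$

We expand $f(x)$ by applying (10) to the coordinates of $G$ in increasing order. Each term carries a state $(t,Y')$, initially the first level of $\mathcal J$ together with $Y$. At coordinate $i$, use the current level $t$, and let $b_0$ be the most frequent value of $y_i$ in $Y'$, with ties broken in a fixed way.

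- The first term of (10) leaves the state unchanged.
- The term indexed by $b$ is a *move*. It replaces $Y'$ by $\{y\in Y':y_i=b\}$, which is at most half as large. If this set is empty, pass to the next level and reset $Y'=Y$.

The functionals applied so far annihilate every $u^G_{t',y}$ from an earlier level, and every $u^G_{t,y}$ with $y\notin Y'$. A term that exhausts all levels therefore vanishes on $f$. Each remaining term has at most
$$k=\lfloor|\mathcal J|(1+\log_2m)\rfloor\le2|\mathcal J|\log m$$
moves. There are at most $(dS+1)^k$ such lists of moves $(i,b)$.

A list determines the state at every coordinate of $[n]$, if we make no move outside the list. It thus determines a product $v$ of the corresponding factors $\phi_{t,b_0}$, independently of $G$. Let $\mathcal F_{\mathcal J}$ consist of these products.

Since every factor is at least $1/d$, each term is at most $((S+1)d)^k\|f\|_1v^G(x)$ in absolute value. Summing over terms, and using $(dS+1)(S+1)d\le e^{3\lambda}$, proves the lemma. ∎

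### D.3 Proof of Lemma 3

Let $\mathcal F$ be the union of $\mathcal F_{\mathcal T}$ and all $\mathcal F_{\{t\}}$, so that $|\mathcal F|\le e^{2N\Gamma}$. Define
$$\Lambda(x)=\max_{v\in\mathcal F}\log v(x),\qquad \mathrm{Hi}=\{\Lambda\ge a+M/4\},\qquad \mathrm{Lo}=\{\Lambda\le a-M/4\}.$$
Set
$$\theta=2\exp\Big(-\frac{M^2}{32n\lambda^2}\Big),\qquad \eta=\theta+e^{2N\Gamma-M/4},\qquad \eta'=me^{2\Gamma}\eta.$$
By (6), we may assume $4N\eta'\le\beta$.

Each $v\in\mathcal F$ has mean one, so Markov's inequality gives $\mathsf E\mathbf 1_{\rm Hi}\le\eta e^{-a}$. Lemma 2 gives $\sup_{\rm Lo}|f|\le\eta e^a\|f\|_1$. It remains to prove the two statements about $L^1$ mass.

**Random groups.** Put $\alpha_t=M/|I_t-a|$, so that $\sum_t\alpha_t\le1$ and $\alpha_tI_t=\alpha_ta\pm M$. Assign each coordinate independently to at most one group, choosing $G_t$ with probability $\alpha_t$.

We use Hoeffding's inequality in the following form. A sum of at most $n$ independent terms, each with range at most $\lambda$, deviates from its mean by $M/8$ or more with probability at most $\theta$.

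Call the assignment *balanced* if $\big||G_t|I_t/n-\alpha_tI_t\big|\le M/8$ for all $t$. This has probability at least $1-N\theta$. Define sets of strings on $G_t$ by
$$B_t=\begin{cases}\big\{\max_{v\in\mathcal F_{\{t\}}}\log v^{G_t}\le\alpha_ta+M/2\big\},&I_t>a,\\[2pt] \big\{\max_{v\in\mathcal F}\log v^{G_t}\ge\alpha_ta-M/2\big\},&I_t<a.\end{cases}$$

**Each level puts little mass on its own set.** Fix a balanced assignment and $v\in\mathcal F_{\{t\}}$. Under the density $v^{G_t}$, the variable $\log v^{G_t}$ has mean $|G_t|I_t/n$. It therefore lies within $M/4$ of $\alpha_tI_t$, except with probability $\theta$.

If $I_t>a$, this excludes $B_t$. If $I_t<a$, membership in $B_t$ then requires $\tilde v^{G_t}/v^{G_t}\ge e^{M/4}$ for some $\tilde v\in\mathcal F$. By Markov's inequality, that has probability at most $|\mathcal F|e^{-M/4}$. In both cases $\mathsf E[v^{G_t}\mathbf 1_{B_t}]\le\eta$.

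Let $P_t$ be a projection onto $\mathrm{span}\{u_{t,y}^{G_t}:y\in Y\}$ with $L^1$ operator norm at most $m$. Lemma 2 for the single level $t$ gives
$$\|\mathbf 1_{B_t}P_t\|_{1\to1}\le me^{2\Gamma}\eta=\eta'.$$

**Annihilation.** Extend each $P_t$ to functions on $[S]^n$ by letting it act only on $G_t$. By Fubini's theorem, the norm bound is unchanged. Operators for different levels commute, because the groups are disjoint.

Let $f$ belong to $\mathcal V_+$ or to $\mathcal V_-$, and let $t$ range over the levels on that side. Each spanning function is annihilated by the factor of its own level, so
$$\prod_t\big(\mathbf 1_{B_t}-\mathbf 1_{B_t}P_t\big)f=0.$$
Expanding the product gives
$$\Big\|f\prod_t\mathbf 1_{B_t}\Big\|_1\le\big((1+\eta')^N-1\big)\|f\|_1\le2N\eta'\|f\|_1.\tag{11}$$

**Averaging over groups.** Fix $x$. Over the random assignment, $\log v^{G_t}(x)$ is a sum of independent terms with mean $\alpha_t\log v(x)$.

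- If $x\notin\mathrm{Hi}$, this mean is at most $\alpha_ta+M/4$ for every $v$. So $x$ lies in $B_t$ for all $t$ with $I_t>a$, except with probability $Ne^\Gamma\theta$.
- If $x\notin\mathrm{Lo}$, the maximizer in $\Lambda(x)$ has mean at least $\alpha_ta-M/4$. So $x$ lies in $B_t$ for all $t$ with $I_t<a$, except with probability $N\theta$.

In either case, with probability at least $1/2$, the assignment is balanced and $x$ lies in all the relevant sets. Averaging (11) over balanced assignments bounds the mass of $f$ outside $\mathrm{Hi}$, or outside $\mathrm{Lo}$, by $4N\eta'\|f\|_1\le\beta\|f\|_1$. ∎

### D.4 Proof of Lemma 4

For each integer $0\le b\le\lceil n\log S\rceil$, draw $\lceil m^4e^b\rceil$ independent uniform strings and give each the weight $e^{-b}$. There are at most $m$ such classes. The bounds on the length and total weight of the list follow.

We use the standard bound on sign patterns [18]: $p$ polynomials of degree at most $\Delta$ in $k\ge2$ real variables realize at most $(50\Delta p)^k$ sign patterns.

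Consider $g=\sum_{j\le m}c_ju_{t_j,y_j}$. Once the strings $y_j$ are fixed, the $2S^n$ values $g(x)\pm1$ are polynomials of degree at most $n+1$ in the $2m$ variables $c_j,\rho_{t_j}$. The number of distinct sets $\{|g|>1\}$ is therefore at most
$$S^{nm}\big(100(n+1)S^n\big)^{2m}\le e^{5m^2}.$$
A set of measure at least $e^{-b}/(2m)$ is missed by class $b$ with probability at most $e^{-m^3/2}$. By a union bound, we can fix the list so that each class $b$ meets every set $\{|g|>1\}$ of at least this measure.

Now let $\|f\|_1=1$. Then $|f|\le S^n$, so
$$1\le e^{-1}+\sum_be^b\,\mathsf E\mathbf 1\{|f|>e^{b-1}\}.$$
For some $b$, the set $\{|f|>e^{b-1}\}$ has measure at least $e^{-b}/(2m)$. It contains a string $z_j$ of class $b$, and that string satisfies $w_j|f(z_j)|>1/e>1/3$. ∎
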